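# Privately Finding $k$ Separated Centers at the Price of One Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to privately recover the optimal $k$-means centers of a $\phi$-separated instance. Known algorithms reach the best possible Wasserstein distance, $O(\phi^2)$, only when the optimal cost with $k-1$ centers is at least $k$ times the error $\nu$ of privately summing unit vectors. We show that the factor $k$ is unnecessary. Up to logarithmic factors, the right requirement is $\mathrm{OPT}_{k-1}\ge\nu/\phi^2$, under approximate, pure and local differential privacy alike. We also determine the optimal error below this threshold, and find that it has no polynomial dependence on $k$ either. Our local protocol is interactive, and we prove that one-round protocols need polynomially more users.

## 1 Introduction

Clustering of well-separated data was one of the first problems for which input stability was used to improve the accuracy of differentially private algorithms [NRS07]. Huang and Liu [HL18] found the limiting accuracy with which the optimal $k$-means centers can be recovered. Shechner, Sheffet and Stemmer [SSS20, She21] reached this accuracy on much smaller databases, and also in the local model. Their algorithm runs a worst-case private clustering algorithm and then averages the points near each returned center.

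This approach inherits an additive error that is summed over all $k$ clusters, and it succeeds only when each cluster alone outweighs that total. We show that it suffices for each cluster to outweigh the noise of a single average.

### 1.1 Our Setting

A database $X$ consists of $n$ points in the unit ball of $\mathbb R^d$. For a set $C$ of centers let $\mathrm{cost}_X(C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2$, and let $\mathrm{OPT}_k(X)$ be the least cost of $k\ge2$ centers. We write
$$G=\mathrm{OPT}_{k-1}(X).$$

**Definition 1.1** ([ORSS12])**.** $X$ is *$\phi$-separated* if $\mathrm{OPT}_k(X)\le\phi^2G$.

Throughout, $\phi$ is at most a small absolute constant $\phi_0$. The *Wasserstein distance* between two $k$-tuples is $d_W(C,\hat C)=\min_\pi\big(\sum_i\|c_i-\hat c_{\pi(i)}\|^2\big)^{1/2}$, where $\pi$ ranges over permutations.

**Definition 1.2** ([DMNS06, KLNRS08])**.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal A(X)\in T]\le e^\varepsilon\Pr[\mathcal A(X')\in T]+\delta$ for all events $T$ and all $X,X'$ differing in one row. A protocol among $n$ users, each holding one row, is *$\varepsilon$-locally private* (LDP) if its entire transcript is $(\varepsilon,0)$-DP. Protocols may use public coins and arbitrary interaction.

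We assume $\varepsilon\le1$. Up to logarithmic factors, the error of privately summing $n$ unit vectors is
$$\nu=\frac{\sqrt d}{\varepsilon}\ \text{ (approximate DP, }\delta>0),\qquad \nu=\frac d\varepsilon\ \text{ (pure DP, }\delta=0),\qquad \nu=\frac{\sqrt{nd}}{\varepsilon}\ \text{ (LDP)}.$$
We set $\gamma=\nu/G$. Every optimal cluster has $\Omega(G)$ points, so $\gamma\ll1$ means that we could estimate the mean of any one cluster if we knew its members. Existing guarantees need $\gamma$ to be below $1/k$.

**Question 1.3.** *How accurately can the centers of a separated instance be recovered privately, as a function of $\mathrm{OPT}_{k-1}$? In particular, are $k$ unknown clusters any harder than one known cluster?*

Our algorithms take a failure probability $\beta$ and a numerical precision $\zeta\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,1/\beta,1/\zeta$ and, under approximate DP, $1/\delta$. We write $a\gtrsim b$ if $a$ is at least $b$ times a large enough factor of this kind. Logarithms are base 2.

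### 1.2 Our Contribution and Organization

Section 4 gives one algorithm for all three models. It does not need to know $\phi$ or $G$.

**Theorem 1.4** (informal)**.** *In each model there is an efficient private algorithm with the following guarantee. If $X$ is $\phi$-separated with optimal centers $C$, and $G\gtrsim\nu$, then with high probability its output $\hat C$ satisfies*
$$d_W(C,\hat C)\le O(\phi^2)+\tilde O(\phi\sqrt\gamma)+\zeta,\qquad \mathrm{cost}_X(\hat C)\le\big(1+O(\phi^2)+\tilde O(\gamma)\big)\mathrm{OPT}_k(X)+\zeta .$$

Apart from $\zeta$, the cost guarantee has no additive error, even in the local model. Section 5 extends the algorithm, under approximate DP, to clusters far smaller than $\nu$. Section 6 proves matching lower bounds on the Wasserstein error. Together they answer Question 1.3.

**Theorem 1.5** (informal)**.** *Let $d\ge C_0\log k$ for a large constant $C_0$. Up to logarithmic factors, the optimal Wasserstein error, truncated at $1$, is*

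- *$\min\{1,\ \phi^2+\phi\sqrt\gamma+\phi\gamma\}$ under approximate DP, for $G\gtrsim1/\varepsilon$;*
- *$\phi^2+\phi\sqrt\gamma$ under pure and local DP, for $G\gtrsim\nu$. In these two models it is $\Omega(1)$ once $G$ is a small fraction of $\nu$.*

| Reference | Model | Requirement on $\mathrm{OPT}_{k-1}$ for $d_W=O(\phi^2)$ |
|---|---|---|
| [HL18] | approximate | $n^{11/20}k^{7/4}d^{3/4}\varepsilon^{-1/2}\phi^{-4}$ |
| [She21] | approximate | $(k^{1.01}d^{0.51}\varepsilon^{-1.01}+k^{1.5}\varepsilon^{-1})\,\phi^{-4}$ |
| [She21], using [NCX21] | approximate | $k\sqrt d\,\varepsilon^{-1}\phi^{-4}$ |
| [She21] | local | $k\sqrt d\,n^{0.51}\varepsilon^{-1}\phi^{-4}$ |
| **This work (tight)** | approximate | $\sqrt d\,\varepsilon^{-1}\phi^{-2}$ |
| **This work (tight)** | pure | $d\,\varepsilon^{-1}\phi^{-2}$ |
| **This work (tight)** | local | $\sqrt{nd}\,\varepsilon^{-1}\phi^{-2}$ |

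*Table 1: Recovering the centers of a separated instance. Logarithmic factors are omitted.*

Finally, Section 7 shows that the local result depends on interaction.

**Theorem 1.6** (informal)**.** *Let $d=\Theta(\log k)$ and $G=\Omega(n/k)$. With interaction, $\tilde O(k^2/\varepsilon^2)$ users suffice for Wasserstein error $1/10$. In one round, $k^{2+\Omega(\phi^2)}/\varepsilon^2$ users are necessary.*

The main idea is that separation bounds the *sum* of the cluster costs. A random grid in $O(\log m)$ dimensions isolates a cluster from $m$ others, but may cut it apart. Only $O(\phi^2\log^2m)$ clusters can be expensive enough for this to be likely. Hence one phase of hashing reduces the number of missing clusters from $m$ to $O(\phi^2\log^2m)$, and $O(\log^*k)$ phases find them all. Each center is certified by its own counts, so errors are never added across clusters.

## 2 Related Literature

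**Private clustering of stable instances.** Besides the works above, [CKMST21] and [TCKMS22] give practical algorithms based on sample-and-aggregate. Their guarantees also require $G$ to grow polynomially with $k$. The $\Omega(\phi^2)$ lower bound is due to [HL18]; we include a short proof for our range of parameters.

**Private clustering in the worst case.** Under approximate DP, a constant ratio is achievable with additive error $\tilde O(k\nu)$ [NCX21, DHS24]. The local protocols of [CGKM21, CJN22] have additive error $\tilde O(k^c\nu)$ for constants $c>1$.

Peter, Tsfadia and Ullman [PTU24] prove an additive lower bound of $\tilde\Omega(k\sqrt d)$, and remark that it also matches the known upper bounds for well-separated data. Their clusters are far apart, but have radii that do not shrink with $k$, and this is weaker than $\phi$-separation. Theorem 5.1 shows that the difference matters: on $\phi$-separated inputs with $G\gtrsim1/\varepsilon$, the additive error is only $\tilde O(\phi\sqrt{kd}/\varepsilon)$.

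**Techniques we build on.** Averaging cluster cores comes from [ORSS12, SSS20]. Privately averaging hash buckets comes from [NS18], and our hash family from [DIIM04]. Comparing the size of a ball with its radius goes back to [MP00], whose algorithm was made private in [DHS24]. Our trimming routine is a variant of the mean estimators of [BDKU20, HLY21], and its square-root rate is the usual one for bounded second moments [KSU20]. Noise proportional to the diameter of the data appears in [NSV16, TCKMS22].

The lower bounds use packing [HT10], fingerprinting [BUV14] in its low-accuracy regime [PTU24], and information bounds for local protocols [BS15, JMNR19]. Hiding a signal from one-round protocols by cancelling low-degree terms is in the spirit of [DF19].

## 3 Preliminaries

### 3.1 Clustering under stability assumptions

For a finite multiset $S$, let $\mu(S)$ be its mean and let $\mathrm{var}(S)=\sum_{x\in S}\|x-\mu(S)\|^2$. We write $B(q,r)$ for the closed ball of radius $r$ around $q$.

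**Lemma 3.1** (see [ORSS12, Section 2])**.** *For every $a\in\mathbb R^d$ and every nonempty $S'\subseteq S$,*
$$\sum_{x\in S}\|x-a\|^2=\mathrm{var}(S)+|S|\,\|a-\mu(S)\|^2,\qquad \|\mu(S')-\mu(S)\|^2\le\frac{\mathrm{var}(S)}{|S|}\cdot\frac{|S\setminus S'|}{|S'|}.$$

Given centers $c_1,\dots,c_k$, let $X_1,\dots,X_k$ be the partition of $X$ by nearest center, with ties broken arbitrarily. Put
$$n_i=|X_i|,\qquad V_i=\sum_{x\in X_i}\|x-c_i\|^2,\qquad V=\sum_iV_i,\qquad D_i=\min_{j\ne i}\|c_i-c_j\|.$$
A point farther than $r$ from its center is an *$r$-outlier*. There are at most $V/r^2$ of these.

Suppose that the centers are optimal and $X$ is $\phi$-separated. Then $c_i=\mu(X_i)$. Reassigning $X_i$ to the nearest other center gives $G\le V+n_iD_i^2$ by Lemma 3.1. Since $D_i\le2$, we obtain
$$V\le\phi^2G,\qquad n_iD_i^2\ge G/2,\qquad n_i\ge G/8.\tag{1}$$

**Lemma 3.2.** *In this situation, suppose that $X\cap B(c_i,D_i/4)\subseteq K_i\subseteq X_i$ for all $i$, and let $e_i=\|\mu(K_i)-c_i\|$. Then $|K_i|\ge n_i/2$, $\mathrm{var}(K_i)\le V_i$, and*
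$$\sum_ie_i\le32\phi^2,\qquad \sum_in_ie_i^2\le128\phi^2V.$$

*Proof.* By (1), $|X_i\setminus K_i|\le16V_i/D_i^2\le32\phi^2n_i\le n_i/2$. The bound on $\mathrm{var}(K_i)$ follows from Lemma 3.1. The vectors $x-c_i$ sum to zero over $X_i$, so
$$|K_i|\,e_i\le\sum_{x\in X_i\setminus K_i}\|x-c_i\|\le4V_i/D_i.$$
Thus $e_i\le8V_i/(n_iD_i)$. By (1), $e_i\le32V_i/G$ and $n_ie_i^2\le128V_i^2/G$. Summing over $i$ completes the proof. ∎

### 3.2 Preliminaries from differential privacy

We use basic composition and the Laplace and Gaussian mechanisms [DR14]. For a function of $\ell_1$-sensitivity $\lambda$, Laplace noise of scale $\lambda/\varepsilon$ in each coordinate gives $(\varepsilon,0)$-DP. For $\ell_2$-sensitivity $\lambda$, Gaussian noise of standard deviation above $\lambda\sqrt{2\ln(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.

A *bucket query* is a public rule that assigns to each point a vector in the unit ball of $\mathbb R^d$ and at most one of $100n$ buckets. An answer is *$\eta$-accurate* if it gives the size of every bucket within $\eta$, and the sum of its vectors within Euclidean distance $\eta$.

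**Lemma 3.3.** *In each model, $T=\tilde O(1)$ adaptive bucket queries can be answered privately and efficiently so that, with probability at least $1-\beta$, all answers are $\eta$-accurate. Here $\eta$ is a known value with $\nu\le\eta\le\tilde O(\nu)$.*

*Proof.* Give each query a $1/T$ share of the privacy budget and of $\beta$. Changing one row affects at most two buckets. The whole answer therefore has $\ell_2$-sensitivity $O(1)$ and $\ell_1$-sensitivity $O(\sqrt d)$, and the two mechanisms above handle the centralized models.

For the local model, [CGKM21, Lemma 13] gives an efficient one-round $\varepsilon$-LDP protocol for $N$ buckets. It estimates any given bucket sum within $O(\sqrt{nd\log(N/\beta)}/\varepsilon)$ with probability $1-\beta$. Counts are a special case, and a union bound over the buckets finishes the proof. ∎

If a bucket has $a\ge2\eta$ points, its noisy sum divided by its noisy size is within
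$$2\eta/(a-\eta)\le4\eta/a\tag{2}$$
of its mean. We call this ratio the *noisy mean*, rounding sizes up to at least $1$ before dividing.

In utility proofs we assume that all answers are $\eta$-accurate, and add the failure probability of Lemma 3.3 at the end. Constant factors in $\varepsilon,\delta,\beta$ are absorbed by rescaling.

## 4 Stability Removes the Dependence on the Number of Clusters

Our algorithm has the same outline as that of [SSS20]: find rough centers, then average their cores. Both steps need a new implementation.

> **Algorithm `Private-Centers`**
>
> 1. Run `Locate` to obtain $b_1,\dots,b_k$. If it fails, output arbitrary centers.
> 2. Let $\hat D_i=\min_{j\ne i}\|b_i-b_j\|$ and $K_i=X\cap B(b_i,\hat D_i/3)$.
> 3. Output $\hat c_i=$ `Trim`$(K_i,\eta)$ for every $i$.

Both subroutines access $X$ only through bucket queries. The balls in Step 2 are disjoint, so the $k$ executions of `Trim` can share their queries. There are $\tilde O(1)$ queries in total, and privacy follows from Lemma 3.3.

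### 4.1 Locating the clusters

The procedure below maintains a set $\mathcal P$ of pairs $(q,r)$, each a candidate center with a radius. The parameter $f$ is a guess for a small fraction of $G$.

> **Algorithm `Locate`**
>
> For every power of two $f\in[\eta,n]$, in parallel:
>
> 1. Set $\mathcal P=\emptyset$ and $m=k$.
> 2. While $m\ge1$, perform the following *phase*. Let $J=\lceil15\log(2m)\rceil$. For each $r\in\{1,\frac12,\dots,2^{-\lceil\log n\rceil}\}$, run $\lceil\log(k^2/\beta)\rceil$ independent trials of (a)–(c). All trials run in parallel, using $\mathcal P$ as it was when the phase began.
>    - **(a)** Let $U$ be the set of points outside $\bigcup_{(q,r')\in\mathcal P}B(q,3\max\{r,r'\})$. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{J\times d}$ and a uniform $\xi\in[0,r)^J$. The *cell* of $x$ is $\lfloor(\Gamma x+\xi)/r\rfloor\in\mathbb Z^J$. Map cells to $100n$ buckets by a pairwise independent hash function. Compute the noisy mean $q$ of the points of $U$ in each bucket.
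>    - **(b)** Query the number of points of each bucket that lie within distance $r$ of its $q$. Among the $q$ with answer at least $2f/r^2$, keep a maximal subset with pairwise distances greater than $8r$.
>    - **(c)** Query $|X\cap B(q,4r)|$ for the kept $q$; these balls are disjoint. Add $(q,r)$ to $\mathcal P$ if the answer is at most $18f/r^2$.
>
>    End the phase by setting $m\leftarrow\lfloor\log^2(2m)/8\rfloor$.
> 3. Let $\mathcal P_f$ be a maximal subset of $\mathcal P$ in which every two pairs satisfy $\|q-q'\|>400\max\{r,r'\}$.
>
> Output the points of $\mathcal P_f$ for the largest $f$ with $|\mathcal P_f|=k$. Fail if there is no such $f$.

The value $m$ strictly decreases, and reaches $0$ after $O(\log^*k)$ phases.

Let $\kappa>0$ be a sufficiently small absolute constant, and set $\phi_0=\kappa/4$. For use in Section 5, we analyze `Locate` with respect to centers that need not be optimal.

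**Lemma 4.1.** *Let $c_1,\dots,c_k$ be centers in the unit ball, and let $H=\min_in_iD_i^2$. Suppose that $\max\{V,\eta\}\le\kappa^2H/2$. Then, with probability at least $1-\beta$, the output of `Locate` can be ordered so that $\|b_i-c_i\|\le D_i/100$ for all $i$.*

Let $f^*$ be the power of two in $(\kappa H/2,\kappa H]$. It lies in $[\eta,n]$, and it satisfies
$$V\le\kappa f^*,\qquad \eta\le\kappa f^*,\qquad f^*\le\kappa\, n_iD_i^2\quad\text{for all }i.\tag{3}$$
We first show that the tests in (b) and (c) never accept a bad candidate.

**Claim 4.2.** *Let $f\ge f^*$. For every $(q,r)\in\mathcal P$ there is a center $c_i$ with $\|q-c_i\|\le2r$. If $f=f^*$, then also $r\le D_i/1000$.*

*Proof.* By (b), the ball $B(q,r)$ contains at least $2f/r^2-\eta>V/r^2$ points. One of them is not an $r$-outlier, and its center $c_i$ is within $2r$ of $q$.

All points of $X_i$ other than $r$-outliers lie in $B(q,3r)$. So (c) gives $n_i\le18f/r^2+\eta+V/r^2\le20f/r^2$. For $f=f^*$, (3) now yields $r^2\le20\kappa D_i^2$. ∎

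Consider the execution with $f=f^*$. The center in Claim 4.2 is then unique. We say that its cluster has been *found*, and call the other clusters *missing*.

Define the *scale* of cluster $i$ to be the power of two $r$ with
$$4f\le n_ir^2<16f.\tag{4}$$
By (3), $r\le D_i/1000$. Also $r\ge1/n$, because $f\ge1$. So this value of $r$ is among those tried.

**Claim 4.3.** *Suppose that at most $m$ clusters are missing when a phase with parameter $m$ begins. Let $i$ be a missing cluster with $V_i\le8V/\log^2(2m)$. Then each trial at the scale $r$ of cluster $i$ finds it with probability at least $1/2$.*

*Proof.* Let $(q,r')\in\mathcal P$ belong to a found cluster $j$, and put $\rho=\max\{r,r'\}$. Then $\rho\le\|c_i-c_j\|/1000$ and $B(c_j,\rho)\subseteq B(q,3\rho)\subseteq B(c_j,5\rho)$. Hence $X_i\subseteq U$, and every point of $U$ from a found cluster is an $r$-outlier.

Let $A$ be the set of points of $U$ in the cell of $c_i$. We show that $A$ contains most of $X_i$ and that its mean is close to $c_i$.

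Each coordinate separates $x$ from $c_i$ with probability at most $\|x-c_i\|/r$. By Cauchy–Schwarz, (3), (4) and $J\le16\log(2m)$,
$$\mathbb E|X_i\setminus A|\le J\sqrt{n_iV_i}/r\le16\sqrt{2\kappa}\,n_i.$$

Let $\mathcal E$ be the event that $\|\Gamma(c_j-c_i)\|\ge\frac12\sqrt J\,\|c_j-c_i\|$ for all missing $j\ne i$. The Chernoff bound gives $\Pr[\chi_J^2\le J/4]\le(e^{3/4}/4)^{J/2}\le1/(100m)$, so $\Pr[\mathcal E]\ge0.99$. We bound $Z=\sum_{x\in A}\|x-c_i\|$ by considering three kinds of points.

- *Points of $X_i$.* They contribute at most $\sqrt{n_iV}\le\sqrt\kappa\,n_ir/2$.
- *The $r$-outliers of other clusters.* If $x\in A$, the first coordinate of $\Gamma(x-c_i)$ has absolute value at most $r$. This has probability at most $r/\|x-c_i\|$. The expected total contribution is therefore at most $r\cdot V/r^2\le\kappa n_ir/4$.
- *The remaining points.* Such a point $x$ lies within $r$ of a missing center $c_j$, $j\ne i$. Put $\Delta=\|c_i-c_j\|\ge1000r$. If $x\in A$ then $\|\Gamma(x-c_i)\|\le r\sqrt J$, which on $\mathcal E$ forces $\|\Gamma(x-c_j)\|\ge\sqrt J\Delta/4$. By Markov's inequality this has probability at most $16\|x-c_j\|^2/\Delta^2$. Since $\|x-c_i\|\le2\Delta$, the expected total contribution on $\mathcal E$ is at most $32V/D_i\le V/r\le\kappa n_ir/4$.

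Thus $\mathbb E[Z\mathbf 1_{\mathcal E}]\le\sqrt\kappa\,n_ir$. Also, with probability at least $0.99$, no point of $U\setminus A$ is hashed to the bucket of $c_i$. By Markov's inequality and the choice of $\kappa$, with probability at least $1/2$ this bucket is exactly $A$, and
$$|A\cap X_i|\ge0.9\,n_i,\qquad Z\le n_ir/10.$$

Assume this happens. Then $\|\mu(A)-c_i\|\le r/9$. By (2), the noisy mean $q$ is within $5\eta/n_i\le2\kappa r$ of $\mu(A)$, so $\|q-c_i\|\le r/2$. At least $0.9n_i-4V/r^2\ge3f/r^2$ points of $A$ lie within $r$ of $q$. Hence $q$ passes the test in (b), and some kept point $q'$ satisfies $\|q'-q\|\le8r$.

The ball $B(q',4r)\subseteq B(c_i,13r)$ contains only points of $X_i$, and $n_i<16f/r^2$. So $(q',r)$ is added to $\mathcal P$. The center given by Claim 4.2 is within $11r<D_i$ of $c_i$, and must be $c_i$ itself. ∎

*Proof of Lemma 4.1.* At most $\lfloor\log^2(2m)/8\rfloor$ clusters have $V_i>8V/\log^2(2m)$. By Claim 4.3, any other missing cluster survives the phase with probability at most $\beta/k^2$. There are at most $k$ phases. By induction and a union bound, with probability at least $1-\beta$ at most $m$ clusters are missing after each update of $m$. In particular, all clusters are eventually found.

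By Claim 4.2, two pairs of the same cluster have $\|q-q'\|\le4\max\{r,r'\}$, while two pairs of different clusters have $\|q-q'\|\ge996\max\{r,r'\}$. Therefore $|\mathcal P_{f^*}|=k$, and the algorithm selects some $f\ge f^*$.

For that $f$, Claim 4.2 attaches to each of the $k$ pairs $(q,r)\in\mathcal P_f$ a center within distance $2r$. The centers attached to two different pairs are at least $396\max\{r,r'\}$ apart. So every center $c_i$ is attached to exactly one pair $(q,r)$, and $D_i\ge396r$. This gives $\|q-c_i\|\le D_i/100$. ∎

### 4.2 Averaging the cores

A single noisy mean has error about $\gamma$ in every cluster, which would give Wasserstein error $\gamma\sqrt k$. We avoid this by making the error of each center proportional to the radius of its cluster. Let $L=\lceil\log(10nd/\zeta)\rceil$.

> **Algorithm `Trim`$(K,\theta)$**
>
> Set $S=K$, $a=0$ and $\rho=1$. Repeat:
>
> 1. Query the noisy mean $y$ of the vectors $(x-a)/\rho$, $x\in S$. Let $a'=a+\rho y$.
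> 2. Query $|S\setminus B(a',\rho/2)|$. If the answer exceeds $2\theta$, or if $\rho=2^{-L}$, return $a'$.
> 3. Set $S\leftarrow S\cap B(a',\rho/2)$, $a\leftarrow a'$ and $\rho\leftarrow\rho/2$.

At all times $S$ is the set of points in a public region contained in $B(a,\rho)$, so these are valid bucket queries.

**Lemma 4.4.** *If $\eta\le\theta\le|K|/(100L)$, then at termination*
$$|K\setminus S|\le3\theta L,\qquad \|a'-\mu(S)\|\le\frac{8\eta\rho}{|K|},\qquad \rho\le4\sqrt{\mathrm{var}(K)/\theta}+2^{-L}.$$

*Proof.* Step 3 runs at most $L$ times, and discards at most $2\theta+\eta\le3\theta$ points each time. So $|S|\ge|K|/2$, and (2) gives the second bound, which is at most $\rho/4$. If $\rho>2^{-L}$ at termination, then at least $\theta$ points of $S$ are farther than $\rho/2$ from $a'$, and hence farther than $\rho/4$ from $\mu(S)$. Thus $\theta\rho^2/16\le\mathrm{var}(S)\le\mathrm{var}(K)$. ∎

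**Theorem 4.5.** *In each of the three models, `Private-Centers` is private and runs in polynomial time. Let $X$ be $\phi$-separated with $\phi\le\phi_0$ and $G\gtrsim\nu$, and let $C$ be an optimal solution. Then with probability at least $1-\beta$,*
$$d_W(C,\hat C)\le O(\phi^2)+\tilde O(\phi\sqrt\gamma)+\zeta,\qquad \mathrm{cost}_X(\hat C)\le\big(1+O(\phi^2)+\tilde O(\gamma)\big)\mathrm{OPT}_k(X)+\zeta.$$
*In the local model, the algorithm uses $O(\log(nd/\zeta))$ rounds.*

*Proof.* Each phase of `Locate` takes three rounds, and each iteration of `Trim` takes two.

By (1), Lemma 4.1 applies to $C$ with $H\ge G/2$. So $\|b_i-c_i\|\le D_i/100$, and $0.98D_i\le\hat D_i\le1.02D_i$. It follows that
$$B(c_i,D_i/4)\subseteq B(b_i,\hat D_i/3)\subseteq B(c_i,0.35D_i),$$
and Lemma 3.2 applies. Since $|K_i|\ge G/16\ge100L\eta$, Lemma 4.4 applies too.

Let $S_i$ be the final set in `Trim`$(K_i,\eta)$. Lemmas 3.1 and 4.4 give $\|\mu(S_i)-\mu(K_i)\|^2\le24\eta LV_i/n_i^2$ and $\|\hat c_i-\mu(S_i)\|\le64\sqrt{\eta V_i}/n_i+2^{-L}$. Hence
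$$\|\hat c_i-c_i\|\le e_i+\tilde O\big(\sqrt{\nu V_i}/n_i\big)+2^{-L}.$$
By (1), $\sum_i\nu V_i/n_i^2\le64\phi^2\gamma$. With Lemma 3.2, this proves the bound on $d_W$.

By Lemma 3.1, $\mathrm{cost}_X(\hat C)\le V+\sum_in_i\|\hat c_i-c_i\|^2$. The cost bound now follows from Lemma 3.2 and $\sum_i\nu V_i/n_i\le8\gamma V$. ∎

## 5 Smaller Clusters under Approximate Differential Privacy

In this section $\nu=\sqrt d/\varepsilon$, and $\gamma$ may be large. We identify the cores in a low-dimensional projection, where bucket queries are much more accurate. We then average them in the original space.

Call a linear map $\Pi$ *good* for a set if $0.98\|x-y\|\le\|\Pi x-\Pi y\|\le\|x-y\|$ for all $x,y$ in the set. By the Johnson–Lindenstrauss lemma [JL84], a scaled Gaussian map into dimension $O(\log\frac n{\beta\delta})$ is good for any fixed $2n+1$ points, except with probability $\min\{\beta,\delta\}$. In that dimension, Lemma 3.3 with failure probability $\min\{\beta,\delta\}$ gives $1/\varepsilon\le\eta\le\tilde O(1/\varepsilon)$.

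> **Algorithm `Projected-Centers`**
>
> 1. Draw $\Pi$. The *image* of $x$ is $\Pi x$, projected onto the unit ball.
> 2. Run Steps 1 and 2 of `Private-Centers` on the images. Let $K_i\subseteq X$ be the corresponding original points, and query their sizes $\tilde n_i$.
> 3. Run `Trim` on the image of $K_i$ with $\theta_i=\min\{\eta\sqrt d,\ \tilde n_i/(200L)\}$. Let $S_i\subseteq K_i$ and $\rho_i$ be the final set and radius. Query the sizes $\hat n_i$ of the sets $S_i$.
> 4. If $\hat n_i<4\eta$, output $\hat c_i=0$. Otherwise output the projection onto the unit ball of $\mu(S_i)+\mathcal N(0,\sigma_i^2I_d)$, where $\sigma_i=20\rho_i\sqrt{\ln(2/\delta)}/(\varepsilon\hat n_i)$. The mean of an empty set is taken to be $0$.

**Theorem 5.1.** *`Projected-Centers` is $(2\varepsilon,O(\delta))$-DP and runs in polynomial time. Let $X$ be $\phi$-separated with $\phi\le\phi_0$ and $G\gtrsim1/\varepsilon$, and let $C$ be an optimal solution. Then with probability at least $1-\beta$,*
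$$d_W(C,\hat C)\le O(\phi^2)+\tilde O(\phi\sqrt\gamma+\phi\gamma)+\zeta,$$
$$\mathrm{cost}_X(\hat C)\le(1+O(\phi^2))\,\mathrm{OPT}_k(X)+\tilde O\Big(\min\Big\{(\gamma+\gamma^2)\,\mathrm{OPT}_k(X),\ \frac{\phi\sqrt{kd}}{\varepsilon}\Big\}\Big)+\zeta.$$

*Proof.* We begin with privacy. Fix neighbors $X,X'$. Except with probability $\delta$, the map $\Pi$ is good for $X\cup X'\cup\{0\}$; fix such a map. The answers in Steps 2 and 3 are $(\varepsilon,\delta)$-DP. They determine disjoint regions $R_i$ with $S_i=X\cap R_i$, and the image of $R_i$ lies in a ball of radius $\rho_i$. So $(X\cup X')\cap R_i$ has diameter at most $3\rho_i$.

Except with probability $\delta$, the answers on $X$ are $\eta$-accurate. For such answers, $\hat n_i\ge4\eta$ implies that both $X\cap R_i$ and $X'\cap R_i$ have at least $\hat n_i/2$ points. Their means then differ by at most $6\rho_i/\hat n_i$, and they differ for at most two indices $i$. After scaling block $i$ by $\hat n_i/\rho_i$, Step 4 is the Gaussian mechanism with sensitivity $6\sqrt2$. Composition gives the privacy claim.

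For utility, assume that $\Pi$ is good for $X\cup C\cup\{0\}$. On the images, the centers $\Pi c_i$ have cost at most $V$, and their separations lie in $[0.98D_i,D_i]$. The cluster of $\Pi c_i$ contains the images of $X\cap B(c_i,D_i/4)$, which are at least $n_i/2$ points. So Lemma 4.1 applies with $H\ge G/5$, and gives
$$\|b_i-\Pi c_i\|\le D_i/100,\qquad 0.96D_i\le\hat D_i\le1.02D_i.$$
Thus $K_i$ contains $X\cap B(c_i,D_i/4)$, and its points are within $0.35D_i/0.98<D_i/2$ of $c_i$. So Lemma 3.2 applies.

Since $G\gtrsim1/\varepsilon$, we have $|K_i|/2\le\tilde n_i\le2|K_i|$ and $\eta\le\theta_i\le|K_i|/(100L)$. Up to logarithmic factors, $\theta_i$ equals $\min\{\nu,n_i\}$. Lemmas 3.1 and 4.4 give
$$\|\mu(S_i)-\mu(K_i)\|=O\big(\sqrt{\theta_iLV_i}/n_i\big),\qquad \rho_i\le4\sqrt{V_i/\theta_i}+2^{-L},\qquad \hat n_i\ge n_i/8\ge4\eta.$$
With probability $1-\beta$, the Gaussian noise has norm $\tilde O(\rho_i\nu/n_i)$ for all $i$. Therefore
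$$\|\hat c_i-c_i\|\le e_i+\tilde O\Big(\frac{\sqrt{\nu V_i}}{n_i}\Big)+\tilde O\Big(\frac{\nu\sqrt{V_i}}{n_i^{3/2}}\Big)+\sqrt d\,2^{-L}.$$

The second term is treated as in Theorem 4.5. It adds $\tilde O(\gamma V)$ to the cost, which is also $\tilde O(\phi^2\nu)$. By (1), the third term adds $\tilde O(\phi\gamma)$ to $d_W$ and $\tilde O(\gamma^2V)$ to the cost.

Finally, $\|\hat c_i-c_i\|\le2$, so we may cap the third term at $2$ and use $\min\{2,t\}^2\le2t$. Its contribution to the cost is then at most
$$\tilde O\Big(\nu\sum_i\sqrt{V_i/n_i}\Big)\le\tilde O\big(\nu\sqrt{kV/G}\big)\le\tilde O\big(\phi\nu\sqrt k\big).\qquad∎$$

## 6 Lower Bounds for Private Clustering with Stability Assumptions

Let $C_0$ be a sufficiently large absolute constant. In this section $G$ is a parameter that bounds $\mathrm{OPT}_{k-1}$ from below, and $\gamma=\nu/G$ as before.

**Theorem 6.1.** *Let $d\ge C_0\log k$, $G\ge C_0$, $n\ge C_0kG$, $\phi\le\phi_0$ and $\delta\le\varepsilon/\sqrt d$. Consider a private algorithm in any of the three models. Suppose that on every $\phi$-separated database of size $n$ with $\mathrm{OPT}_{k-1}\ge G$, its output is within Wasserstein distance $w$ of an optimal solution with probability at least $0.9$. Then*
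$$w=\Omega\big(\min\{1,\ \phi^2+\phi\sqrt\gamma+\phi\gamma\}\big).$$
*In the pure and local models, $w=\Omega(1)$ whenever $\gamma\ge10^6$.*

We hide a random direction in a fixed database $X^0$. Take parameters $m\le n/6$, $\lambda\le0.1$ and $s\le0.01$, with $m$ at least a large constant. Draw independent $h,g_1,\dots,g_n\sim\mathcal N(0,I_d)$. Let $y_u$ be the projection of $(h+sg_u)/(2\sqrt d)$ onto the unit ball. To obtain the *planted database*, replace each row $u$ by $\lambda y_u$ independently with probability $m/n$.

**Lemma 6.2.** *In the pure and local models, let $s=0$ and $m\le\nu/100$. In the approximate model, let $m\le s\nu/100$. If a private algorithm outputs a unit vector $\omega$ on the planted database, then $\Pr[\langle\omega,h\rangle\ge0.8\sqrt d]<0.82$.*

*Proof.* Call this event *success*. If the algorithm is run on $X^0$ instead, then $\omega$ is independent of $h$, and success has probability at most $e^{-0.32d}$. Also, with probability at least $0.99$, at most $2m$ rows are replaced.

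*Pure model.* By group privacy, success has probability at most $0.01+e^{2\varepsilon m-0.32d}<0.82$.

*Local model.* In any protocol, the probability of a transcript $\tau$ factors as $\prod_up_u(\tau,x_u)$. Privacy implies that changing $x_u$ changes $p_u$ by a factor of at most $e^\varepsilon$. Let $P_0$ be the distribution of $\tau$ on $X^0$, and $P_h$ its distribution on the planted database given $h$. Given $h$ the rows are independent, so
$$\frac{P_h(\tau)}{P_0(\tau)}=\prod_uR_u(\tau),\qquad R_u(\tau)=1+\frac mn\Big(\frac{p_u(\tau,\lambda y_u)}{p_u(\tau,x_u^0)}-1\Big),\qquad |R_u-1|\le\frac{2\varepsilon m}n\le\frac13.$$
The measure $P_h/R_u$ is the distribution of $\tau$ when row $u$ is never replaced. Hence $\mathbb E_{P_h}[1/R_u]=1$. For $R\ge2/3$ we have $\ln R\le R-1\le(1-1/R)+1.5(R-1)^2$, and so
$$\mathrm{KL}(P_h\|P_0)\le6\varepsilon^2m^2/n\le d/1000.$$
The same bound holds for the joint distributions of $(h,\tau)$. We conclude by the standard inequality
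$$P(E)\,\ln\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\ln2,\tag{5}$$
valid for all distributions $P,Q$ and events $E$.

*Approximate model.* Suppose that success has probability at least $0.82$. Then we can condition on a set $I$ of replaced rows, with $|I|\le2m$, so that success has probability at least $0.8$. By Cauchy–Schwarz,
$$\mathbb E\langle\omega,h\rangle\ge0.64\sqrt d-\sqrt{0.2d}\ge0.19\sqrt d.$$
The Gaussian vector $\sum_{u\in I}g_u-sh$ is uncorrelated with every $h+sg_u$, $u\in I$. It is therefore independent of the database, and
$$s\,\mathbb E\langle\omega,h\rangle=\sum_{u\in I}\mathbb E\langle\omega,g_u\rangle.$$
Let $\omega'$ be the output when $g_u$ is replaced by an independent copy. Then $\langle\omega',g_u\rangle$ is a standard Gaussian, whose positive and negative parts each have mean $1/\sqrt{2\pi}$. Condition on all the Gaussian vectors, and apply privacy to the positive and negative parts of $\langle\cdot,g_u\rangle$, which are bounded by $\|g_u\|$. Taking expectations gives
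$$\mathbb E\langle\omega,g_u\rangle\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}+2\delta\sqrt d\le3\varepsilon.$$
Thus $\mathbb E\langle\omega,h\rangle\le6\varepsilon m/s\le0.06\sqrt d$, a contradiction. ∎

*Proof of Theorem 6.1.* Let $z_1=0$, and let $z_2,\dots,z_k$ be unit vectors with pairwise distances at least $1$. These exist since $d\ge C_0\log k$. Put $N=\lceil13G\rceil$. Let $X^0$ consist of either $3N$ copies of $z_1$ or none, together with at least $3N$ copies of each other $z_j$. Plant with $m\le N$.

With probability at least $0.98$, the following all hold:

- the number $m'$ of replaced rows lies in $[m/2,2m]$;
- $0.95\sqrt d\le\|h\|\le1.05\sqrt d$;
- the average of $\|g_u\|^2$ over replaced rows is at most $2d$.

Assume this. Projection is a contraction, so the planted $y_u$ have average squared distance at most $s^2/2$ from $h/(2\sqrt d)$.

Let $Y\subseteq B(0,0.1)$ consist of the planted points and the remaining copies of $z_1$. In Cases 1 and 2 below we will have
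$$N/2\le|Y|\le5N,\qquad \mathrm{var}(Y)\le\phi^2G.$$
Each $z_j$ with $j\ge2$ retains at least $N$ copies. The open balls of radius $1/2$ around $z_1,\dots,z_k$ are disjoint, and a solution with no center in one of them costs at least $0.4^2N/2\ge G$. So $\mathrm{OPT}_{k-1}\ge G$ and the database is $\phi$-separated.

An optimal solution has one center in each ball, and for $j\ge2$ that center is within $0.1$ of $z_j$. The first center therefore serves exactly $Y$, and the solution is $(\mu(Y),z_2,\dots,z_k)$.

We have $\mu(Y)=\alpha\bar y$, where $\bar y$ is the mean of the planted $y_u$ and $\alpha=\lambda m'/|Y|\ge\lambda m/(10N)$. Suppose that $w\le\lambda m/(1000N)$ and that the algorithm succeeds. Then its shortest output center, divided by $\alpha$, is within $0.02$ of $h/(2\sqrt d)$. The direction $\omega$ of this center satisfies $\langle\omega,h\rangle\ge0.8\sqrt d$. This happens with probability at least $0.98\cdot0.9>0.82$. So whenever Lemma 6.2 applies,
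$$w>\frac{\lambda m}{1000N}.\tag{6}$$

*Case 1: $\gamma\ge10^6$.* Use no copies of $z_1$, and take $m=N$. In the pure and local models, take $s=0$ and $\lambda=0.1$. Then $\mathrm{var}(Y)=0$, and (6) gives $w=\Omega(1)$. In the approximate model, take $s=100N/\nu$ and $\lambda=\min\{0.1,\phi/(4s)\}$. Then $\mathrm{var}(Y)\le\lambda^2s^2N\le\phi^2G$, and (6) gives $w=\Omega(\min\{1,\phi\gamma\})$.

*Case 2: $\phi^2<\gamma<10^6$.* Use $3N$ copies of $z_1$. Take $s=0.01$ in the approximate model and $s=0$ otherwise. Let
$$m=\min\{N,\nu/10^4\}=\Theta(\gamma G),\qquad \lambda=\min\big\{0.1,\ \phi\sqrt{G/(2m)}\big\}=\Theta(\phi/\sqrt\gamma).$$
Then $\mathrm{var}(Y)\le2m\lambda^2\le\phi^2G$, and (6) gives $w=\Omega(\phi\sqrt\gamma)$.

*Case 3: $\gamma\le\phi^2$.* Here $\phi^2n/k\ge C_0$, and no planting is needed. Choose an integer $M$ between $\phi^2n/(100k)$ and $\phi^2n/(50k)$ with $n-1-M$ even. Put $N'=\lfloor(n-1-M)/k\rfloor\ge n/(2k)$.

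Let $X$ consist of $N'$ copies of $z_1$, $N'+1$ copies of $z_2$, $M$ copies of $z_2/2$, and at least $N'$ copies of each other $z_j$. Obtain $X'$ by moving one point from $z_2$ to $z_1$. Both databases have $\mathrm{OPT}_{k-1}\ge N'/4\ge G$ and $\mathrm{OPT}_k\le M/4\le\phi^2N'/4$.

An optimal solution has a center within $0.1$ of every $z_j$, so the midpoint $z_2/2$ joins the first or second cluster. Joining a cluster of $a$ points costs $Ma/(4(M+a))$, so it joins the smaller one. The optimal solutions of $X$ and $X'$ are thus unique, and at distance at least $M/(2(M+N'))=\Omega(\phi^2)$. If $2w$ were smaller than this, privacy would give $0.9\le0.1e^\varepsilon+\delta$, which is false. ∎

## 7 Interaction Is Necessary in the Local Model

`Locate` removes the cheap clusters before it looks for the expensive ones. We now show that some such adaptivity is unavoidable. In a *one-round* protocol, each user sends a single message that depends only on that user's point, private coins and the public coins.

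**Theorem 7.1.** *For every $\phi\in(0,\phi_0]$ there is $a=\Omega(\phi^2)$ such that the following holds for all large enough $k$. Let $d=\lceil C_0\log k\rceil$ and $k^2\le n\le k^{2+a}/\varepsilon^2$. No one-round $\varepsilon$-LDP protocol achieves Wasserstein error $0.1$ with probability $0.9$ on all $\phi$-separated databases of size $n$ with $\mathrm{OPT}_{k-1}\ge n/(64k)$.*

By Theorem 4.5, an interactive protocol achieves this once $n/k\gtrsim\sqrt{nd}/\varepsilon$, that is, with $\tilde O(k^2/\varepsilon^2)$ users.

*Proof.* We hide one wide cluster among $k-1$ point masses, whose weights are adjusted to cancel its low-degree Fourier coefficients.

*The construction.* Work on the cube $\{\pm1/\sqrt d\}^d$, with uniform distribution $\mathcal U$ and characters $\chi_S(x)=\prod_{l\in S}\mathrm{sign}(x_l)$. Draw $v,z_1,\dots,z_{k-1}$ independently from $\mathcal U$. Put $\varrho=1-\phi^2/512$. Let $T_v$ be the distribution obtained by flipping each sign of $v$ independently with probability $(1-\varrho)/2$.

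Choose $t=\Theta(\log k)$ so that there are at most $k^{1/4}$ sets $S\subseteq[d]$ with $|S|\le t$, and define
$$F_v(x)=\sum_{1\le|S|\le t}\varrho^{|S|}\chi_S(v)\chi_S(x).$$
Then $|F_v|\le k^{1/4}$, and $F_v$ has mean zero under $\mathcal U$. Write $\mathrm{avg}(q)=\frac1{k-1}\sum_jq(z_j)$, and write $Pq$ for the expectation of $q$ under $P$. Let $\mathbf 1_z$ be the point mass at $z$. Define the probability distributions
$$P_v=\frac1k\Big[T_v+\sum_j\Big(1-\frac{F_v(z_j)-\mathrm{avg}(F_v)}{k-1}\Big)\mathbf 1_{z_j}\Big],\qquad P_0=\frac1k\Big[\mathcal U+\sum_j\mathbf 1_{z_j}\Big].$$
The database consists of $n$ independent samples from $P_v$.

*The database is separated.* With probability $1-o(1)$ as $k\to\infty$, the following all hold:

- the points $v,z_1,\dots,z_{k-1}$ have pairwise distances at least $1$;
- each of the $k$ components supplies between $n/(2k)$ and $2n/k$ rows;
- the rows from $T_v$ have average squared distance at most $4(1-\varrho)=\phi^2/128$ from $v$.

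Then $\mathrm{OPT}_k\le\phi^2n/(64k)$, and at least $n/(4k)$ rows lie within $0.05$ of $v$. Any $k-1$ centers miss one of the $k$ open balls of radius $1/2$ around $v,z_1,\dots,z_{k-1}$, so $\mathrm{OPT}_{k-1}\ge n/(64k)$.

Every optimal solution has a center within $0.1$ of $v$, since otherwise its cost would be at least $0.05^2n/(4k)$. An accurate protocol therefore outputs a center within $0.2$ of $v$ with probability at least $0.9-o(1)$.

*One round reveals little about $v$.* Fix a function $q$ from the cube to $[-1,1]$, with Fourier coefficients $\hat q(S)$. Since $T_vq=\sum_S\varrho^{|S|}\hat q(S)\chi_S(v)$, we have
$$k(P_vq-P_0q)=\sum_{|S|>t}\varrho^{|S|}\hat q(S)\chi_S(v)-\big(\mathrm{avg}(F_vq)-\mathcal U(F_vq)\big)+\mathrm{avg}(F_v)\,\mathrm{avg}(q).$$
By Parseval's identity, the first term has second moment at most $\varrho^{2t}$. Given $v$, both $\mathrm{avg}(F_vq)-\mathcal U(F_vq)$ and $\mathrm{avg}(F_v)$ are averages of $k-1$ independent centered variables of variance at most $\sqrt k$. So for a suitable $a=\Omega(\phi^2)$ and large $k$,
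$$\mathbb E_{v,z}(P_vq-P_0q)^2\le\frac3{k^2}\Big(\varrho^{2t}+\frac{2\sqrt k}{k-1}\Big)\le k^{-2-a}.\tag{7}$$

Fix the public coins, a user and a reference input $x_0$. By privacy, the density of the user's message $y$ on input $x$, relative to input $x_0$, is at least $1/e$. It can be written as $1+2\varepsilon q_y(x)$ with $|q_y|\le1$. Since the protocol has one round, the functions $q_y$ do not depend on $v$ or $z$.

The KL divergence between the message distributions under $P_v$ and $P_0$ is at most their $\chi^2$-divergence. This is at most $4e\,\varepsilon^2\,\mathbb E_y(P_vq_y-P_0q_y)^2$, where $y$ is drawn on input $x_0$. Given $v$, $z$ and the public coins, the messages are independent. By (7), the joint distributions of $(v,z,\text{transcript})$ in the two experiments therefore have KL divergence at most $11n\varepsilon^2k^{-2-a}\le11$.

Under $P_0$ the output is independent of $v$. A center within $0.2$ of $v$ has a direction whose inner product with $v$ is at least $0.9$. By Hoeffding's inequality, some output center has this property with probability at most $ke^{-0.4d}\le e^{-0.3d}$. By (5), the probability under $P_v$ is at most $(11+\ln2)/(0.3d)=o(1)$, a contradiction. ∎

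## 8 Discussion and Open Problems

For a given value of $\mathrm{OPT}_{k-1}$, the number of clusters affects the optimal Wasserstein error only through logarithmic factors. Indeed, the hard instances of Section 6 involve at most two uncertain centers, and our algorithms match them while recovering all $k$. The size of the database still grows with $k$, since $n\ge kG/8$ by (1).

Several questions remain. First, our constant $\phi_0$ is very small, and we made no attempt to optimize it or the logarithmic factors. It would be interesting to know whether the same rates hold for every constant $\phi<1$.

Second, one round is insufficient in the local model, while `Locate` uses $O(\log^*k)$ rounds and `Trim` uses logarithmically many. We do not know whether a constant number suffices.

Third, our lower bounds concern the Wasserstein distance. We do not claim that the cost guarantees are optimal, and we have not treated the $k$-median objective.
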